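\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\low}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\bF}{\mathbf F}
\newcommand{\Fav}{F_{\mathrm{av}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Precise copulas from imprecise shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\noindent{\small We consider lifetimes built by maxima and minima from
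independent shocks whose continuous distribution functions are known only to
lie in a common $p$-box of width strictly between $0$ and $1$. In every
dimension we determine, up to closure, all sets of copulas that such models
induce: they are the sets traced by continuous paths of precise shock models.
The answer does not depend on the $p$-box. In particular, every copula of
increasing functions of independent variables can be produced from imprecise
shocks with arbitrarily small imprecision. In the bivariate case the limits of
the lower envelopes are exactly the positively quadrant dependent
quasi-copulas. For copulas of max-min models with exponential shocks, $m$
imprecise shocks suffice for an error of order $(\log m)^2/m$. For a trivariate
Marshall--Olkin copula and a band around the uniform distribution we show that
this order is optimal, and that a small error forces a marginal $p$-box of
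width close to $1$.}

\section{Introduction}

Shock model copulas with imprecisely known shock distributions were introduced
by Omladi\v{c} and \v{S}kulj \cite{OmSk} and carried to higher dimensions by
Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj \cite{DKOS}. Both
papers fix the way in which the shocks are linked and study the resulting set
of copulas. Here we let the linkage vary and ask which sets of copulas can
arise at all.

The precise theory begins with Marshall and Olkin \cite{MaOl} and Marshall
\cite{Mars}, in whose models a common shock acts on all components in the same
direction. The maxmin copulas \cite{OmRu} and their reflections \cite{KoOm}
allow it to harm some components and to benefit others. In all these models
each lifetime is an expression in maxima and minima of independent shocks. We
call an arbitrary vector of such expressions a \emph{network}.

In the imprecise theory a distribution function is replaced by a $p$-box and a
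copula by a set of copulas, or by its two envelopes. Montes et al.\
\cite{MMPV} proved one direction of Sklar's theorem in this setting, and
Omladi\v{c} and Stopar investigated coherence and the other direction
\cite{OmSt1,OmSt2}. The paper \cite{DKOS} treats three multivariate families
with a precise exogenous shock. It offers them as test cases for the questions
of what a multivariate imprecise copula should be and what form Sklar's theorem
should take. In these families the imprecision of the shocks passes to both the
margins and the copula, and one might expect this to be a general law.

We show that it is not. Let all shocks be independent, with continuous
distribution functions chosen separately from one $p$-box of width strictly
between $0$ and $1$. Theorem~\ref{thm:main} identifies the limits of the
induced sets of copulas with the limits of continuous paths of precise shock
models. So a nearly vacuous $p$-box and a nearly precise one generate the same
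imprecise copulas, up to closure. A constant path yields a network whose copula
is almost the same, and prescribed in advance, whatever the distributions of
the shocks are. For such a network Sklar's formula holds for both bounds with a
single precise copula, up to an arbitrarily small error. In the bivariate case
we deduce that positive quadrant dependence is, up to closure, the only
restriction on the lower quasi-copula (Theorem~\ref{thm:biv}).

We also determine the cost of precision (Theorem~\ref{thm:rate}). If the target
is the copula of a network of exponential shocks, for instance any
Marshall--Olkin copula, then $m$ imprecise shocks give an error
$O((\log m)^2/m)$. For one trivariate Marshall--Olkin copula and a band around
the uniform distribution we prove a matching lower bound over all networks. In
that example a nearly precise copula also forces a marginal $p$-box of width
nearly $1$.

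The closest earlier result that we know is the observation of Vidmar and
Omladi\v{c} \cite[Section 3.5]{ViOm} that a system of maxima and minima of
\emph{identically distributed} independent shocks has a copula that does not
depend on their common distribution. Our shocks may all have different
distributions, and the main step is to equalize them by maxima and minima
alone. The problem is in the spirit of the reliable circuits of Moore and
Shannon \cite{MoSh}. The sensitivity of a single output probability to
imprecise switches is studied in \cite{ZLB}. We borrow several tools from the
theory of Boolean functions: random monotone formulas \cite{Val,Tal96}, the
union bound over a class of sources used for deterministic extractors
\cite{TrVa}, the idea that monotonicity is no restriction on a slice of the
cube \cite{Berk}, and Talagrand's form \cite{Tal94} of the theorem of Kahn,
Kalai and Linial \cite{KKL}.

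Section~\ref{sec:prelim} fixes the setting and recalls the facts we need.
Section~\ref{sec:equal} constructs the equalizing network. The multivariate
characterization is proved in Section~\ref{sec:multi}, and its bivariate
consequences in Section~\ref{sec:biv}. Section~\ref{sec:rate} gives the optimal
order of precision.

\section{Imprecise shock models revisited}\label{sec:prelim}

\subsection{Copulas and $p$-boxes}
We refer to \cite{Nels} for copulas. The word \emph{increasing} is used in the
weak sense. Unlike \cite{DKOS,OmSk}, we work only with $\sigma$-additive
probabilities and continuous shock distributions, so that all copulas are
unique. We write $C_U$ for the copula of a random vector $U$ with continuous
margins, $\|\cdot\|$ for the uniform norm of a function, and $|\cdot|$ for the
maximum norm of a vector. The set of $n$-copulas is compact. Limits of its
nonempty subsets are taken in the Hausdorff distance.

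Given continuous distribution functions $\low F\leqslant\up F$, the
\emph{$p$-box} $\cF$ is the set of all continuous distribution functions between
them. Its \emph{width} is $w=\max(\up F-\low F)$. We call $\cF$ \emph{proper}
if $0<w<1$. For example, any two distinct exponential distributions bound a
proper $p$-box.

\begin{lemma}\label{lem:compare}
Let $U,V$ be random vectors in $\RR^n$ with continuous margins, and let
$\tau\colon\RR\to\RR$ be an increasing function, applied componentwise.
\begin{enumerate}[(i)]
\item If the joint distribution functions of $\tau(U)$ and $V$ differ by at most
$\varepsilon$, then $\|C_U-C_V\|\leqslant(n+1)\varepsilon$.
\item If $V$ has uniform margins on $[0,1]$ and
$P(|\tau(U)-V|>\varepsilon)\leqslant\varepsilon$, then
$\|C_U-C_V\|\leqslant(n+1)^2\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each set $\{x:\tau(x)\leqslant v\}$ is empty, a lower half-line, or $\RR$. So
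the joint distribution function of $\tau(U)$ is $C_U$ evaluated at the margins
of $\tau(U)$. In (i) these are within $\varepsilon$ of the margins of $V$, which
take all values in $(0,1)$. Since $C_U$ is $1$-Lipschitz in each variable, (i)
follows. In (ii) the joint distribution functions differ by at most
$(n+1)\varepsilon$.
\end{proof}

\subsection{Networks and shock models}
A \emph{network} with $m$ shocks is a map $L\colon\RR^m\to\RR^n$ whose
components are finite expressions formed from the variables by $\max$ and
$\min$. Variables may be repeated, and no constants are allowed. Order
statistics are expressions of this kind. Each $L_i(x)$ equals one of the $x_l$,
and
\begin{equation}\label{eq:commute}
\tau(L(x))=L(\tau(x))\quad\text{for every increasing }\tau.
\end{equation}
Moreover, $\one\{L_i(x)\leqslant t\}$ is a nonconstant increasing Boolean
function of the indicators $\one\{x_l\leqslant t\}$.

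Let $X_1,\dots,X_m$ be independent, with continuous distribution functions
$\bF=(F_1,\dots,F_m)$. Then $L(X)$ has continuous margins, and we denote its
copula by $C_{L,\bF}$. The \emph{imprecise copula} of $L$ over $\cF$ is
\[
\cC(L,\cF)=\{C_{L,\bF}:\bF\in\cF^m\}.
\]
A nonempty closed set of copulas is \emph{attainable from $\cF$} if it is a
limit of sets $\cC(L,\cF)$, where $L$ and $m$ may vary. If $F_1=\dots=F_m$,
then $C_{L,\bF}$ does not depend on the common distribution, by
\eqref{eq:commute} and Lemma~\ref{lem:compare}(i) with $\tau=F_1$.

For precise models we allow any increasing linkage. Let $Z$ be uniform on
$(0,1)^d$. A \emph{precise shock model} is an increasing Borel map
$\Phi\colon(0,1)^d\to\RR^n$ such that $\Phi(Z)$ has continuous margins. Let
$C_\Phi$ be the copula of $\Phi(Z)$, and let $\cS_n$ be the closure of the set
of all these copulas, over all $d$. By the quantile transform it contains every
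$C_{L,\bF}$. The analogous class of Bernoulli vectors is studied in
\cite{Kahn,Glad}.

A \emph{path} is a family $(\Phi_t)_{t\in[0,1]}$ of precise shock models, with
the same $d$, such that $t\mapsto\Phi_t(Z)$ is continuous in probability. Its
\emph{trace} is the set $\{C_{\Phi_t}:t\in[0,1]\}$. We may always make the
margins uniform, by composing each component with its distribution function.
This preserves continuity in probability, because weak convergence to a
continuous distribution function is uniform. Lemma~\ref{lem:compare}(ii) then
shows that $t\mapsto C_{\Phi_t}$ is continuous.

\subsection{Increasing functions of independent variables}
Harris's inequality says that two bounded increasing, or two bounded
decreasing, functions of independent variables have nonnegative covariance; see
\cite{EPW}.

Let $f\colon\{0,1\}^m\to\{0,1\}$ be increasing and nonconstant, with independent
inputs equal to $1$ with probability $x\in(0,1)$. Put $v=x(1-x)$, and let $I_l$
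be the probability that changing the $l$th input changes $f$. Russo's formula
\cite{Russo} reads $\frac{d}{dx}\EE f=\sum_lI_l$. Talagrand's inequality
\cite[Theorem 1.1]{Tal94} reads
\[
\Var f\leqslant K_0\log\frac2v\sum_{l:\,I_l>0}\frac{vI_l}{\log(1/(vI_l))},
\]
with an absolute constant $K_0$. Put $b=v\sum_lI_l^2$. Then
$0<b\leqslant\Var f\leqslant1/4$ by Bessel's inequality, and
$vI_l\leqslant\sqrt b$. Since $\sqrt v\log(2/v)$ is bounded, there is an
absolute constant $K_1$ such that
\begin{equation}\label{eq:tal}
\Var f\cdot\log\frac1b\leqslant K_1\sqrt v\sum_lI_l\leqslant K_1\sqrt{mb}.
\end{equation}

\section{Equalizing imprecise shocks}\label{sec:equal}

In this section we construct a network whose outputs are almost independent and
have almost proportional hazards, with prescribed ratios. Their common time
scale remains unknown, but by \eqref{eq:commute} it has no effect on copulas.

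Fix $a\in(0,1)$ and $\gamma>1$ with $\gamma a<1$. Write
$\Fav=\frac1m\sum_lF_l$, and call $\bF$ \emph{admissible} if, for every $x$,
\[
\Fav(x)\leqslant\gamma a\quad\text{implies}\quad
\max_lF_l(x)\leqslant\gamma^{-2}.
\]
If $\cF$ has width at most $w<1$, then every $\bF\in\cF^m$ is admissible for
\begin{equation}\label{eq:param}
0<a\leqslant\frac{1-w}4,\qquad\gamma=\Big(\frac2{1+w}\Big)^{1/2}.
\end{equation}
Indeed, $F_l\leqslant\Fav+w$ and $\gamma a+w\leqslant(1+w)/2$. Put
\[
k=\Big\lceil\frac{10\log m}{\log\gamma}\Big\rceil,\qquad
g(t)=(1-t^k)^{a^{-k}}\quad(0\leqslant t\leqslant1).
\]
Then $a^{-k}\geqslant\gamma^k\geqslant m^{10}$, and $a^{-k}$ is bounded by a
power of $m$.

\begin{proposition}\label{prop:equal}
Fix $\lambda_1,\dots,\lambda_r\geqslant1$. For all large $m$ there are lists
$\cT_1,\dots,\cT_r$, where $\cT_j$ consists of
$\nu_j=\lceil\lambda_ja^{-k}\rceil$ subsets of $\{1,\dots,m\}$ of size $k$,
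such that the variables
\[
Y_j=\min_{T\in\cT_j}\max_{l\in T}X_l
\]
satisfy
\begin{equation}\label{eq:equal}
\Big|P(Y_1>x_1,\dots,Y_r>x_r)-\prod_{j=1}^rg(\Fav(x_j))^{\lambda_j}\Big|
\leqslant K\frac{(\log m)^2}m
\end{equation}
for all admissible $\bF$ and all $x_j\in[-\infty,\infty)$. The constant $K$
depends only on $a,\gamma,\lambda_1,\dots,\lambda_r$.
\end{proposition}

\begin{proof}
All implicit constants depend only on these parameters. Let
$g_j(t)=(1-t^k)^{\nu_j}$. For $y\in[0,1]$ and $\Lambda>0$ we have
\[
0\leqslant(1-y)^\Lambda-(1-y)^{\lceil\Lambda\rceil}
\leqslant ye^{-\Lambda y}\leqslant1/\Lambda.
\]
Hence $\|g_j-g^{\lambda_j}\|\leqslant m^{-10}$, and we may replace
$g^{\lambda_j}$ by $g_j$. Put $z=\nu_jt^k$. For large $m$ we have
$\nu_j^{1/k}\leqslant2/a$ and $(1-t^k)^{\nu_j-2}\leqslant e^{-z/2}$, so
\begin{equation}\label{eq:deriv}
\begin{split}
|g_j'(t)|&\leqslant(2k/a)\,z^{1-1/k}e^{-z/2}=O(k),\\
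|g_j''(t)|&\leqslant(2k/a)^2\big(z^{1-2/k}+z^{2-2/k}\big)e^{-z/2}=O(k^2).
\end{split}
\end{equation}
The same computation applies to $g$.

Let $V_1,\dots,V_m$ be independent and uniform on $(0,1)$. For an array
$p=(p_{jl})\in[0,1]^{r\times m}$ with row averages $\bar p_j$, put
$\omega_j=\{l:V_l\leqslant p_{jl}\}$ and
\[
R(p)=P(T\not\subseteq\omega_j\text{ for all }j\text{ and all }T\in\cT_j).
\]
The probability in \eqref{eq:equal} equals $R(p)$ for $p_{jl}=F_l(x_j)$. Now
choose all members of all lists independently and uniformly among the
$k$-element subsets. Then $R(p)$ is a random variable depending on the lists.

\emph{The mean.} With $\pi(s)=\binom sk/\binom mk$ we have
\[
\EE R(p)=\EE\prod_j\big(1-\pi(\#\omega_j)\big)^{\nu_j}.
\]
Since $((s-k)_+/m)^k\leqslant\pi(s)\leqslant(s/m)^k$, the $j$th factor differs
from $g_j(\#\omega_j/m)$ by at most $\|g_j'\|k/m$. The variable $\#\omega_j/m$
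has mean $\bar p_j$ and variance at most $1/(4m)$. Expand $\prod_jg_j(t_j)$ at
$(\bar p_1,\dots,\bar p_r)$. The linear term has mean zero, and all second
derivatives are $O(k^2)$ by \eqref{eq:deriv}. Therefore, uniformly in $p$,
\begin{equation}\label{eq:mean}
\EE R(p)=\prod_jg_j(\bar p_j)+O(k^2/m).
\end{equation}

\emph{Concentration.} Let $D$ be the set of arrays with
$\bar p_j\leqslant\gamma a$ and $p_{jl}\leqslant\gamma^{-2}$ for all $j,l$. Fix
$p\in D$, reveal the members of the lists one at a time, and consider the
martingale of conditional expectations of $R(p)$. Suppose the next member is
$T\in\cT_j$, and let $R^0$ be the probability defined like $R(p)$ with this
member omitted. Then $R^0$ does not depend on $T$, and
\[
0\leqslant R^0-R(p)\leqslant p^T:=\prod_{l\in T}p_{jl}
\leqslant\gamma^{-2k}\leqslant m^{-20}.
\]
So the martingale difference has absolute value at most $m^{-20}$ and
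conditional variance at most
\[
\EE(p^T)^2\leqslant\gamma^{-2k}\EE p^T\leqslant\gamma^{-2k}\bar p_j^{\,k}
\leqslant\gamma^{-k}a^k.
\]
The middle step is Maclaurin's inequality. These variances add up to at most
$\sum_j\nu_ja^k\gamma^{-k}=O(m^{-10})$. Using $e^y\leqslant1+y+y^2$ for
$|y|\leqslant1$, we get $\EE\exp(\pm m^4(R(p)-\EE R(p)))\leqslant2$ for large
$m$. Hence
\[
P\big(|R(p)-\EE R(p)|>1/m\big)\leqslant4e^{-m^3}.
\]

\emph{One choice for all distributions.} At most $(m^2+1)^{rm}$ arrays in $D$
have all their entries in $m^{-2}\mathbb Z$. For large $m$ we can therefore fix
lists with $|R(p)-\EE R(p)|\leqslant1/m$ at all these arrays. Rounding the
entries of any $p\in D$ down to $m^{-2}\mathbb Z$ keeps the array in $D$, and
changes $R(p)$ and $\EE R(p)$ by at most $r/m$. By \eqref{eq:mean} and
admissibility, \eqref{eq:equal} holds whenever $\Fav(x_j)\leqslant\gamma a$ for
all $j$.

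Finally, suppose that $\Fav(x_j)>\gamma a$ for some $j$. Choose $x^*<x_j$ with
$\Fav(x^*)=\gamma a$, and apply the case just proved to $P(Y_j>x^*)$. It shows
that both terms in \eqref{eq:equal} lie between $0$ and
$g(\gamma a)+O(k^2/m)$. As $g(\gamma a)\leqslant\exp(-\gamma^k)$, the proof is
complete.
\end{proof}

\section{Multivariate imprecise shock model copulas}\label{sec:multi}

The outputs of Proposition~\ref{prop:equal} typically occur when $\Fav$ is
close to $a$. To produce a whole path of copulas we need the $p$-box to be
imprecise at that level. This may require a \emph{reversal of time}, which
replaces $X$ by $-X$ and interchanges $\max$ and $\min$. It replaces each copula
by its survival copula, and $\Phi_t(z)$ by $-\Phi_t(1-z_1,\dots,1-z_d)$.
Passing to the survival copula is a Lipschitz involution, and by the last
formula it maps traces onto traces.

\begin{lemma}\label{lem:level}
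Let $\cF$ be proper. After a reversal of time, if necessary, there are
$x_0,a,\gamma$, with $\gamma>1$ and $\gamma a<1$, such that
$\low F(x_0)<a<\up F(x_0)$ and every $\bF\in\cF^m$ is admissible, for every $m$.
\end{lemma}

\begin{proof}
If $\low F(x_0)=0<\up F(x_0)$ for some $x_0$, use \eqref{eq:param} with
$a<\up F(x_0)$. Otherwise reverse time, after which $\up F(x)=1$ implies
$\low F(x)=1$. Choose any $x_0$ and $a$ with $\low F(x_0)<a<\up F(x_0)$. Let
$x_1$ be the largest point with $\low F(x_1)=(1+a)/2$. Then $\up F(x_1)<1$, so
some $\gamma>1$ satisfies $\gamma a\leqslant(1+a)/2$ and
$\gamma^{-2}\geqslant\up F(x_1)$. If $\Fav(x)\leqslant\gamma a$, then
$x\leqslant x_1$, and hence $F_l(x)\leqslant\gamma^{-2}$ for all $l$.
\end{proof}

For a network $L$ denote by $\low H,\up H$ the infimum and supremum, over
$\bF\in\cF^m$, of the joint distribution function of $L(X)$. Denote by
$\low G_i,\up G_i$ those of its $i$th margin.

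\begin{theorem}[Characterization of imprecise shock model copulas]
\label{thm:main}
Let $\cF$ be a proper $p$-box and $n\geqslant2$.
\begin{enumerate}[(i)]
\item A nonempty closed set of $n$-copulas is attainable from $\cF$ if and only
if it is a limit of traces of paths. In particular, the attainable sets are the
same for all proper $p$-boxes.
\item Every attainable set is a connected subset of $\cS_n$.
\item For every $C\in\cS_n$ and $\varepsilon>0$ there is a network $L$ with
$\|C_{L,\bF}-C\|\leqslant\varepsilon$ for all $\bF\in\cF^m$. It satisfies
\[
\|\low H-C(\low G_1,\dots,\low G_n)\|\leqslant\varepsilon,\qquad
\|\up H-C(\up G_1,\dots,\up G_n)\|\leqslant\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the necessity in (i). Given $L$ and $\varepsilon>0$, choose
finitely many points of $\cF^m$ whose copulas are $\varepsilon$-dense in
$\cC(L,\cF)$. Join them by a polygonal line $t\mapsto\bF^t$ in the convex set
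$\cF^m$, and put
\[
\Phi_t(z)=L\big((F_1^t)^{-1}(z_1),\dots,(F_m^t)^{-1}(z_m)\big).
\]
Quantile functions of converging distributions converge almost everywhere, so
this is a path. Its trace is an $\varepsilon$-dense subset of $\cC(L,\cF)$.

For the sufficiency we approximate the trace of a given path $(\Phi_t)$ with
uniform margins. We may assume the conclusion of Lemma~\ref{lem:level}. Fix
$\varepsilon>0$.

\emph{Step 1: reduction to fair coins.} Choose an integer $J\geqslant1$ such
that
\begin{equation}\label{eq:mesh}
\EE|\Phi_t(Z)-\Phi_s(Z)|\leqslant\varepsilon^2\quad\text{whenever }
|t-s|\leqslant1/J,
\end{equation}
and put $V^j=\Phi_{j/J}(Z)$ for $j=0,\dots,J$. Let $r$ be a multiple of $d$, and
let $\xi\in\{0,1\}^r$ list the first $r/d$ binary digits of each coordinate of
$Z$. Define $\varphi^j\colon\{0,1\}^r\to[0,1]^n$ by
$\varphi^j(\xi)=\EE(V^j\mid\xi)$. Changing a digit from $0$ to $1$ translates a
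dyadic cube upwards, so $\varphi^j$ is increasing. By martingale convergence we
can fix $r$ so that $\EE|\varphi^j(\xi)-V^j|\leqslant\varepsilon^2$ for all $j$.
Markov's inequality gives, for every $j$,
\begin{equation}\label{eq:coins}
P\Big(\max_{j':\,|j'-j|\leqslant1}|\varphi^{j'}(\xi)-V^j|>\varepsilon\Big)
\leqslant6\varepsilon.
\end{equation}

From now on $m$ is even and tends to infinity, while $\varepsilon,J,r$ stay
fixed. All limits, and all statements made \emph{with high probability}, are
uniform in $\bF\in\cF^m$.

\emph{Step 2: a network for each $j$.} Take $Y_1,\dots,Y_r$ from
Proposition~\ref{prop:equal} with all $\lambda_j=1$. Define $c$ by $g(c)=1/2$.
Then $c^k=1-2^{-a^k}$, so $c\to a$. Put
\[
\tau(x)=m^{1/4}(\Fav(x)-c),
\]
and choose $x_-<x_c<x_+$ at which $\tau$ equals $-2,0,2$, respectively. The
function $\tau$ and these points depend on $\bF$, and are used only in the
analysis.

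Since $\|g'\|=O(\log m)$, we have $g(c\pm2m^{-1/4})\to1/2$. By
\eqref{eq:equal}, with high probability no $Y_s$ lies in $[x_-,x_+]$. Also by
\eqref{eq:equal}, the law of $(\one\{Y_s>x_c\})_{s\leqslant r}$ tends to the
uniform law on $\{0,1\}^r$. We can therefore couple $X$ and $Z$ so that this
vector equals $\xi$ with high probability.

For $v\in[0,1]$ let $S(v)$ be the $\lceil m(c+m^{-1/4}v)\rceil$th smallest
shock. The fraction of shocks not exceeding $x$ has mean $\Fav(x)$ and variance
at most $1/(4m)$. Chebyshev's inequality, applied at points where
$\tau=v\pm\kappa$ for a fixed $\kappa>0$, shows that
\begin{equation}\label{eq:const}
\tau(S(v))\to v\quad\text{in probability}.
\end{equation}
These order statistics take the place of the constants in the normal form of a
weighted lattice polynomial (cf.\ \cite{Mari}). Define
\[
W_i^j=\max_{\beta\in\{0,1\}^r}\;
\min\big(\{S(\varphi_i^j(\beta))\}\cup\{Y_s:\beta_s=1\}\big).
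\]
With high probability all order statistics used here lie in $(x_-,x_+)$. The
term indexed by $\beta$ then equals $S(\varphi_i^j(\beta))$ if
$\beta\leqslant\xi$, and is less than $x_-$ otherwise. Since $S$ and
$\varphi^j_i$ are increasing, with high probability
\begin{equation}\label{eq:W}
W_i^j=S(\varphi_i^j(\xi))\in(x_-,x_+)\quad\text{for all }i,j.
\end{equation}

\emph{Step 3: the unknown distributions select $j$.} Split the shocks into two
halves, with average distribution functions $F^{(1)}$ and $F^{(2)}$. Put
\[
\theta=F^{(1)}(x_c)-c=c-F^{(2)}(x_c).
\]
Both averages are increasing, and their sum varies by $8m^{-1/4}$ on
$[x_-,x_+]$. On this interval, therefore,
\begin{equation}\label{eq:halves}
F^{(1)}=a+\theta+o(1),\qquad F^{(2)}=a-\theta+o(1).
\end{equation}
Fix $h>0$ such that both numbers $a\pm(J+1)h$ lie strictly between
$\low F(x_0)$ and $\up F(x_0)$. Let $\Gamma_j$ be the first time by which
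\begin{itemize}
\item a fraction at least $a+(j-1)h$ of the first half has occurred, and
\item a fraction at least $a-(j+1)h$ of the second half has occurred.
\end{itemize}
The first requirement is dropped for $j=0$, and the second for $j=J$. So
$\Gamma_j$ is an order statistic of one half or a maximum of two such
statistics. Our network $U=L(X)$ is
\[
U_i=\min_{0\leqslant j\leqslant J}\max\{\Gamma_j,W_i^j\},\qquad i=1,\dots,n.
\]
Its definition does not involve $\bF$.

Let $j^*\in\{0,\dots,J\}$ minimize $|\theta-jh|$. Then
$\theta\geqslant(j^*-\frac12)h$ if $j^*>0$, and
$\theta\leqslant(j^*+\frac12)h$ if $j^*<J$. By \eqref{eq:halves}, the expected
fractions at $x_-$ exceed the requirements for $\Gamma_{j^*}$ by at least
$h/2-o(1)$. If $j\geqslant j^*+2$, the expected fraction of the first half at
$x_+$ falls short of the requirement for $\Gamma_j$ by at least $h/2-o(1)$. If
$j\leqslant j^*-2$, the same holds for the second half. By Chebyshev's
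inequality, with high probability $\Gamma_{j^*}\leqslant x_-$, and
$\Gamma_j>x_+$ whenever $|j-j^*|\geqslant2$. Together with \eqref{eq:W} this
gives
\[
\min_{j:\,|j-j^*|\leqslant1}W_i^j\leqslant U_i\leqslant W_i^{j^*}
\quad\text{for all }i.
\]
Now \eqref{eq:coins}, \eqref{eq:const} and \eqref{eq:W} show that
$P(|\tau(U)-V^{j^*}|>7\varepsilon)\leqslant7\varepsilon$ for large $m$. By
Lemma~\ref{lem:compare}(ii),
\[
\|C_{L,\bF}-C_{V^{j^*}}\|\leqslant7(n+1)^2\varepsilon
\quad\text{for all }\bF\in\cF^m.
\]

Every $j$ occurs as $j^*$. Indeed, for large $m$ there are convex combinations
of $\low F$ and $\up F$ taking the values $c+jh$ and $c-jh$ at $x_0$. Assign
them to the two halves and take $x_c=x_0$, so that $\theta=jh$. Moreover, by
\eqref{eq:mesh} and Lemma~\ref{lem:compare}(ii), each $C_{\Phi_t}$ is within
$(n+1)^2\varepsilon$ of some $C_{V^j}$. So the Hausdorff distance between
$\cC(L,\cF)$ and the trace is at most $8(n+1)^2\varepsilon$. This proves (i).

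Traces are connected subsets of $\cS_n$, and a compact limit of connected sets
is connected. This gives (ii). The first claim of (iii) follows from (i) applied
to constant paths. Since $L$ is increasing, $\low H$ and all $\low G_i$ are
attained simultaneously at $\bF=(\low F,\dots,\low F)$, and likewise for the
upper bounds. The second claim now follows from Sklar's theorem.
\end{proof}

\textbf{Remark.} The proof of necessity uses only convexity, so it also applies
when each shock has a $p$-box of its own. Consequently, the closure of the set
of copulas induced by any of the imprecise Marshall or maxmin models of
\cite{DKOS}, with continuous shock distributions, is attainable from every
proper $p$-box.

\medskip
The next result shows that neither the error $\varepsilon$ nor the assumption
$w<1$ can be removed from Theorem~\ref{thm:main}(iii). Call a copula
\emph{trivial} if it equals $\prod_B\min_{i\in B}u_i$, where $B$ runs through
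the blocks of a partition of $\{1,\dots,n\}$.

\begin{proposition}\label{prop:limits}
Let $L$ be a network and $\cF$ a $p$-box of width $w$.
\begin{enumerate}[(i)]
\item If $w=1$, then the closure of $\cC(L,\cF)$ contains a trivial copula.
\item If $w>0$ and $\cC(L,\cF)=\{C\}$, then $C$ is trivial.
\end{enumerate}
\end{proposition}

\begin{proof}
On the event $X_1<\dots<X_m$, each $L_i(X)$ equals a fixed shock. So if the
probability of this event tends to $1$, then $C_{L,\bF}$ tends to a trivial
copula, by Lemma~\ref{lem:compare}(i).

(i) There is a point with $\low F=0$ and $\up F=1$. Hence the powers
$F_l=\up F^{\,q^l}$ belong to $\cF$ for $q\geqslant1$. For them
$P(X_l>X_{l+1})=1/(1+q)$, and we let $q\to\infty$.

(ii) Write $P(L_i(X)\leqslant x)=h_i(\bF(x))$, where $h_i$ is a multilinear
polynomial whose gradient is nonnegative and nonzero on $(0,1)^m$. Put
$p^i=\bF(x_i)$. For each ordering $\pi$ of $x_1,\dots,x_n$, the joint
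distribution function of $L(X)$ is a polynomial $H_\pi(p^1,\dots,p^n)$.

Since $w>0$, the region strictly between the graphs of $\low F$ and $\up F$
contains an open rectangle. Any finite strictly increasing sequence of points
in it lies on the graph of a member of $\cF$: interpolate by a continuous
distribution function and truncate at the two bounds. Hence
$H_\pi=C(h_1(p^1),\dots,h_n(p^n))$ on a nonempty open set. There $H_\pi$ is
constant along the level surfaces of $h_i$ in the variable $p^i$, so
$\nabla_{p^i}H_\pi$ is parallel to $\nabla h_i(p^i)$. This is a system of
polynomial identities, so it holds everywhere.

Now let $F^t_l$ be normal with mean $tl$ and variance $1$, for $t\geqslant0$.
Fix $u\in(0,1)^n$, and define $p^i(t)=\bF^t(x_i(t))$ by $h_i(p^i(t))=u_i$. These
curves are smooth by the implicit function theorem. By the parallelism, each
function $H_\pi(p^1(t),\dots,p^n(t))$ is constant. The continuous function
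$t\mapsto C_{L,\bF^t}(u)$ takes its values among these finitely many constants,
so it is constant too. At $t=0$ the shocks are identically distributed, so its
value is $C(u)$. Letting $t\to\infty$ shows that $C$ is trivial.
\end{proof}

\section{Bivariate imprecise shock model copulas}\label{sec:biv}

In two dimensions Theorem~\ref{thm:main} leads to criteria that do not mention
paths. A bivariate \emph{quasi-copula} is a function on $[0,1]^2$ that has the
boundary values of a copula and is increasing and $1$-Lipschitz in each
variable. Nelsen and \'Ubeda-Flores \cite{NeUb} showed that these are exactly
the infima of sets of copulas. We prove the counterpart for shock models, using
the copulas
\[
M_{\alpha,\beta,\theta}(u,v)=\min\{u,\,v,\,\theta+(u-\alpha)_++(v-\beta)_+\},
\]
where $0<\alpha,\beta<1$ and
$\alpha\beta\leqslant\theta\leqslant\min\{\alpha,\beta\}$. By
\cite[Theorem 3.2.3]{Nels}, this is the shuffle of $M(u,v)=\min\{u,v\}$ obtained
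by cutting at $\theta$, $\alpha$, $\alpha+\beta-\theta$ and exchanging the two
middle pieces.

A copula $C$ is \emph{stochastically increasing} if $C(\cdot,v)$ is concave for
every $v$. The bivariate Marshall--Olkin copulas and the Gaussian copulas with
nonnegative correlation are examples.

\begin{theorem}[Bivariate imprecise shock model copulas]\label{thm:biv}
Let $\cF$ be a proper $p$-box.
\begin{enumerate}[(i)]
\item A function $Q$ on $[0,1]^2$ is a uniform limit of lower envelopes
$\inf\cC(L,\cF)$ if and only if it is a quasi-copula with $Q(u,v)\geqslant uv$
for all $u,v$.
\item A nonempty closed set of stochastically increasing bivariate copulas is
attainable from $\cF$ if and only if it is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every $C_{L,\bF}$ satisfies the conditions, by Harris's inequality, and
they are preserved by infima and limits.

Conversely, let $Q$ satisfy them. For $\alpha,\beta,\theta$ as above put
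$s=\alpha\beta/\theta$, which lies in $[\max\{\alpha,\beta\},1]$, and define
\[
\xi=\one\{Z_1>\alpha/s\text{ or }Z_3>s\},\qquad
\zeta=\one\{Z_2>\beta/s\text{ or }Z_3>s\}.
\]
Then $P(\xi=0)=\alpha$, $P(\zeta=0)=\beta$ and $P(\xi=\zeta=0)=\theta$. Consider
the precise shock model
\[
\Psi_\theta=(2\xi+\zeta+Z_4,\ \xi+2\zeta+Z_4).
\]
Its components are comonotone given $(\xi,\zeta)$. They order the four values of
$(\xi,\zeta)$ in the same way, except that the two middle ones are exchanged. So
its copula is $M_{\alpha,\beta,\theta}$. If $\theta\geqslant Q(\alpha,\beta)$,
this copula dominates $Q$, because $Q$ is increasing and $1$-Lipschitz in each
variable.

We construct a loop based at the model $(Z_4,Z_4)$. Start with
$\theta=\min\{\alpha,\beta\}$, so that one of the values $(0,1),(1,0)$ of
$(\xi,\zeta)$ has probability zero. For $t$ from $0$ to $1$, follow first
\[
\big(t(\xi+\zeta)+Z_4,\ t(\xi+\zeta)+Z_4\big)
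\]
and then
\[
\big((1+t)\xi+\zeta+Z_4,\ \xi+(1+t)\zeta+Z_4\big).
\]
All these models have copula $M$. For the second family, this is because both
components almost surely order the outcomes lexicographically by
$(\xi+\zeta,Z_4)$. Next follow $\Psi_\theta$ while $\theta$ decreases to
$Q(\alpha,\beta)$, which is allowed since
$Q(\alpha,\beta)\geqslant\alpha\beta$. Return along the same route.

Concatenate these loops over all interior points $(\alpha,\beta)$ of a grid of
mesh $1/q$. Every copula on the resulting path dominates $Q$, and the infimum of
the trace equals $Q$ on the grid. This infimum is a quasi-copula, so it is
within $2/q$ of $Q$. The distance between the infima of two sets is at most
their Hausdorff distance. Theorem~\ref{thm:main}(i) now gives the claim.

(ii) Necessity is Theorem~\ref{thm:main}(ii). If $C$ is stochastically
increasing, its right derivative $\partial_1C(u,v)$ is decreasing in $u$ and
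increasing in $v$. Hence the conditional quantile map
\[
\Phi^C(z_1,z_2)=\big(z_1,\ \inf\{v:\partial_1C(z_1,v)\geqslant z_2\}\big)
\]
is a precise shock model with copula $C$. Stochastically increasing copulas
form a convex set. Along a segment in this set the conditional distribution
functions vary linearly, so the models $\Phi^C$ form a path. A compact connected
set $\cK$ contains a finite $\varepsilon$-dense sequence whose consecutive terms
are within $\varepsilon$ of each other. The polygonal line through it is a trace
within $\varepsilon$ of $\cK$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\textbf{Remark.} The reflection $C(u,v)\mapsto u-C(u,1-v)$, which underlies the
reflected maxmin copulas, preserves quasi-copulas and reverses their order. So
the limits of upper envelopes of reflected imprecise shock model copulas are
exactly the quasi-copulas with $Q(u,v)\leqslant uv$.

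\section{The optimal order of precision}\label{sec:rate}

We now ask how many imprecise shocks are needed for a given precision. For the
lower bound we use the Marshall--Olkin copula
\[
C^*(u_1,u_2,u_3)=\min\{u_1,\sqrt{u_3}\}\,\min\{u_2,\sqrt{u_3}\}.
\]
It is the copula of $(E_1,E_2,\max\{E_1,E_2\})$ for independent standard
exponential variables $E_1,E_2$. For $0<\rho<1/2$, let $\cF_\rho$ be the
$p$-box bounded by the uniform distributions on $[\rho,1+\rho]$ and
$[-\rho,1-\rho]$. It is proper, of width $2\rho$. Consider a network with
\begin{equation}\label{eq:delta}
\|C_{L,\bF}-C^*\|\leqslant\delta\quad\text{for all }\bF\in\cF_\rho^m.
\end{equation}
Its third component forces the first two to react in almost the same way to a
change of the shock distributions. A random change then makes them correlated,
whereas $C^*$ requires them to be independent. The next lemma quantifies this
conflict.

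\begin{lemma}\label{lem:key}
Assume \eqref{eq:delta}, and let $0<\eta\leqslant1/2$. Let the shocks be
uniform on $(0,1)$, and suppose that $u=P(L_1(X)\leqslant x)$ lies in
$[\eta,1-\eta]$. Define $I_l$ and $b=x(1-x)\sum_lI_l^2$ as in
Section~\ref{sec:prelim}, for the Boolean function
$\one\{L_1(X)\leqslant x\}$. Then $b\leqslant K\delta$, where $K$ depends only
on $\rho$ and $\eta$.
\end{lemma}

\begin{proof}
Put $x_1=x$, and choose $x_2,x_3$ so that the events
$\cE_i=\{L_i(X)\leqslant x_i\}$ have probabilities $u,u,u^2$. These points cut
$(0,1)$ into at most four cells, and the events depend only on the cells
containing the shocks.

Let $\sigma=(\sigma_1,\dots,\sigma_m)$ consist of independent random cells, each
chosen with probability equal to its length. For a function $f$ of the cells,
let $T_sf(\sigma)$ be the mean of $f$ when each $\sigma_l$ is independently kept
with probability $s$ and otherwise drawn afresh. Then $T_sT_{s'}=T_{ss'}$, and
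the Hoeffding decomposition \cite[Section 8.3]{ODon} gives
\begin{equation}\label{eq:hoeff}
\Var T_sf=\sum_{j\geqslant1}s^{2j}b_j(f),
\end{equation}
where $b_j(f)\geqslant0$ and $b_1(f)=\sum_l\Var\EE(f\mid\sigma_l)$. In
particular, $b_1(\one_{\cE_1})=b$.

Fix $s=\min\{\rho,\eta^2/16\}$. Under $P_\sigma$ let the shocks be independent,
with $X_l$ uniform on $\sigma_l$ with probability $s$ and uniform on $(0,1)$
otherwise. Their distribution functions lie in $\cF_\rho$, so \eqref{eq:delta}
applies to every $P_\sigma$. The average of $P_\sigma$ over $\sigma$ is the
original law $P$. Put $A_i=P_\sigma(\cE_i)=T_s\one_{\cE_i}(\sigma)$.

\emph{$A_1$ and $A_2$ have small covariance.} By Harris's inequality, $\cE_1$
and $\cE_2$ have nonnegative covariance under each $P_\sigma$. Hence
\begin{equation}\label{eq:cov}
\Cov(A_1,A_2)\leqslant P(\cE_1\cap\cE_2)-u^2\leqslant\delta.
\end{equation}

\emph{They are close unless one of them is small.} Let $\Delta$ be the
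symmetric difference of $\cE_3$ and $\cE_1\cap\cE_2$. Since
$C^*(u,u,1)=C^*(u,u,u^2)=u^2$, we have $P(\Delta)\leqslant3\delta$. On the other
hand,
\[
P_\sigma(\Delta)\geqslant A_3+A_1A_2-2C^*(A_1,A_2,A_3)-3\delta.
\]
Suppose $A_1\leqslant A_2$ and put $y=\sqrt{A_3}$. Without the term $-3\delta$,
the right side equals
\[
A_1A_2-y^2,\qquad(y-A_1)^2+A_1(A_2-A_1),\qquad y^2-A_1A_2
\]
for $y\leqslant A_1$, $A_1\leqslant y\leqslant A_2$ and $y\geqslant A_2$,
respectively. Each of these is at least $A_1(A_2-A_1)$. The case
$A_2\leqslant A_1$ is symmetric. Averaging over $\sigma$, we obtain
\begin{equation}\label{eq:close}
\EE\big(\min\{A_1,A_2\}\,|A_1-A_2|\big)\leqslant6\delta.
\end{equation}

\emph{They are rarely small.} Let $i\in\{1,2\}$ and $B=T_{2s}\one_{\cE_i}$, so
that $A_i=T_{1/2}B$. The set $\Omega=\{\sigma:B(\sigma)<u/2\}$ has probability
at most $4u^{-2}\Var B$. Since
$A_i\geqslant\frac u2(1-T_{1/2}\one_\Omega)$, the inequality $A_i<u/8$ implies
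$T_{1/2}\one_\Omega>3/4$.

Choose a uniformly random set of coordinates. Obtain $\sigma'$ from $\sigma$ by
drawing these coordinates afresh, and $\sigma''$ by drawing the other
coordinates afresh. Then $\sigma'$ and $\sigma''$ are independent, and each has
the law of $\sigma$. Given $\sigma$, each of them lies in $\Omega$ with
probability $T_{1/2}\one_\Omega(\sigma)$. If $A_i(\sigma)<u/8$, both lie in
$\Omega$ with conditional probability at least $1/2$. Therefore
\[
P(A_i<u/8)\leqslant2P(\Omega)^2\leqslant32u^{-4}(\Var B)^2.
\]
By \eqref{eq:hoeff} and the Cauchy--Schwarz inequality,
\[
(\Var B)^2\leqslant\Var A_i\cdot\Var T_{4s}\one_{\cE_i}\leqslant4s^2\Var A_i.
\]
Our choice of $s$ now gives
\begin{equation}\label{eq:small}
P(A_i<u/8)\leqslant\tfrac12\Var A_i.
\end{equation}

Put $\Sigma=\Var A_1+\Var A_2$. By \eqref{eq:close} and \eqref{eq:small},
$\EE(A_1-A_2)^2\leqslant48\delta/u+\Sigma/2$. Since $A_1$ and $A_2$ have the
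same mean, \eqref{eq:cov} yields
\[
\Sigma=2\Cov(A_1,A_2)+\EE(A_1-A_2)^2\leqslant50\delta/u+\Sigma/2.
\]
Thus $s^2b\leqslant\Var A_1\leqslant100\delta/\eta$, by \eqref{eq:hoeff}.
\end{proof}

\begin{theorem}[The cost of a precise copula]\label{thm:rate}
\leavevmode
\begin{enumerate}[(i)]
\item Let $C$ be the copula of $N(E_1,\dots,E_r)$, where $N$ is a network and
the $E_j$ are independent exponential variables with arbitrary rates. Let
$0\leqslant w<1$. There is a constant $K$ and, for every $m\geqslant2$, a
network $L$ with $m$ shocks such that
\[
\|C_{L,\bF}-C\|\leqslant K\frac{(\log m)^2}m
\]
for every $p$-box $\cF$ of width at most $w$ and every $\bF\in\cF^m$. The
expressions defining $L$ have length polynomial in $m$.
\item For $0<\rho<1/2$ there is $c_\rho>0$ such that every network with $m$
shocks satisfying \eqref{eq:delta} has
\[
\delta\geqslant c_\rho\frac{(\log m)^2}m.
\]
\item For $0<\rho,\eta<1/2$ there is $\delta_0>0$, independent of $m$, such that
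\eqref{eq:delta} with $\delta\leqslant\delta_0$ implies
$\max(\up G_1-\low G_1)\geqslant1-2\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By enlarging $K$ we may assume that $m$ is large. Rescale time so that the
rates $\lambda_j$ are at least $1$. Choose $a,\gamma$ as in \eqref{eq:param},
take $Y$ from Proposition~\ref{prop:equal}, and put $L(X)=N(Y)$. Its length is
$O(ka^{-k})$, which is polynomial in $m$.

The function $G=1-g\circ\Fav$ is a continuous distribution function. Let
$Y_1^*,\dots,Y^*_r$ be independent, with survival functions
$(1-G)^{\lambda_j}$. Then $G(Y_j^*)$ has the law of $1-e^{-E_j}$. By
\eqref{eq:commute} and Lemma~\ref{lem:compare}(i), $N(Y^*)$ has copula $C$.

For $t\in\RR^n$, the set $\{y:N(y)\leqslant t\}$ is a disjoint union of at most
$(n+1)^r$ boxes. The probability of each box is a signed sum of at most $2^r$
upper orthant probabilities. By \eqref{eq:equal}, the joint distribution
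functions of $N(Y)$ and $N(Y^*)$ therefore differ by $O((\log m)^2/m)$. Now
apply Lemma~\ref{lem:compare}(i).

(ii) Use Lemma~\ref{lem:key} with $u=\eta=1/2$. By \eqref{eq:tal},
$\log(1/b)\leqslant4K_1\sqrt{mb}$. So either $b\geqslant m^{-1/2}$ or
$\log m\leqslant8K_1\sqrt{mb}$. In both cases $b$ is at least an absolute
constant times $(\log m)^2/m$. Since $b\leqslant K\delta$, the claim follows.

(iii) Let $G_1$ be the distribution function of $L_1(X)$ for uniform shocks on
$(0,1)$. Whenever $G_1(x)\in[\eta,1-\eta]$, Russo's formula, \eqref{eq:tal} and
Lemma~\ref{lem:key} give
\[
G_1'(x)=\sum_lI_l\geqslant\frac{\eta}{2K_1}\log\frac1{K\delta}.
\]
For small $\delta$ this exceeds $1/(2\rho)$. Then $G_1$ rises from $\eta$ to
$1-\eta$ on an interval of length at most $2\rho$. Let $x$ be its midpoint.
Shifting all shocks by $\pm\rho$ shifts $L_1(X)$ by the same amount, so
\[
\up G_1(x)-\low G_1(x)=G_1(x+\rho)-G_1(x-\rho)\geqslant1-2\eta.\qedhere
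\]
\end{proof}

\textbf{Remark.} Part (i) applies to $C^*$ and $\cF_\rho$. So the smallest error
in \eqref{eq:delta}, over all networks with $m$ shocks, has exact order
$(\log m)^2/m$. The order is the same for an arbitrarily narrow band and for a
band of width arbitrarily close to $1$.

\section{Conclusion}

For independent continuous shocks from a proper $p$-box, the imprecision of the
shocks places no restriction of its own on the imprecise copula, once limits of
networks are allowed. Every path of precise shock models can be reproduced, and
so can every single shock model copula. Exact precision with finitely many
shocks is possible only in trivial cases. In the example of
Section~\ref{sec:rate}, approximate precision of the copula has to be paid for
by imprecision of a margin. A theory of multivariate imprecise copulas that
covers shock models must therefore allow a nearly precise copula to go together
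with very imprecise margins.

The general questions of \cite{DKOS} on testing coherence are not addressed
here. Our results also leave the following problems open.
\begin{enumerate}
\item Is every nonempty closed connected subset of $\cS_n$ attainable from a
proper $p$-box? Theorem~\ref{thm:biv}(ii) gives a positive answer for sets of
stochastically increasing bivariate copulas.
\item Which quasi-copulas are limits of upper envelopes for $n=2$, and of lower
envelopes for $n\geqslant3$?
\item Is the order $(\log m)^2/m$ also optimal for some bivariate
Marshall--Olkin copula?
\item Can the random lists of Proposition~\ref{prop:equal} be replaced by
explicit ones of polynomial length?
\end{enumerate}

\end{document}
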